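# Near-Realizable Active Learning for Multiple Target Models: Tight Additive Bounds for Thresholds and Log-Concave Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning (AL) for multiple target models, one set of label queries must yield an $\varepsilon$-optimal classifier in each of $k$ hypothesis spaces. The existing guarantees for this setting can multiply the cost of one model by $k$. We determine how far they can be improved when the marginal distribution is known and at least one model has error at most $c\varepsilon$, for a small constant $c$. For homogeneous halfspaces over $k$ feature maps, each isotropic log-concave in $\mathbb R^d$ and with arbitrary dependence between them, the worst-case label complexity at constant confidence is
$$\Theta\Big(d\log\frac1\varepsilon+\min\Big\{k,\ \frac{\log k}{\varepsilon\log(1/\varepsilon)}\Big\}\Big).$$
The same formula with $d=1$ holds for thresholds on $k$ score functions under arbitrary marginals. Both upper bounds follow from a general theorem under a splitting condition. We also construct classes that satisfy this condition and still need $\Omega(k)$ times the labels of a single realizable model. The bounds concern labels only, and the learner is not claimed to be computationally efficient.

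## 1 Introduction

Labels are often the main cost of a learning system, and AL reduces this cost by choosing which examples to label. Tang and Huang [1] observed that a system deployed on several devices needs several models, and asked that one set of queries serve all of them. They gave two kinds of guarantee. One runs a disagreement-based learner on the union of the $k$ hypothesis spaces. The other, for their DIAM algorithm, is a sum of $k$ single-model bounds.

Consider linear classifiers on $k$ different $d$-dimensional representations. Both guarantees can then be of order at least $kd\log(1/\varepsilon)$. This may look unavoidable, since the examples near the decision boundary in one representation may lie far from it in all the others. So we ask: *must the number of target models multiply the cost of learning one of them?*

In this paper we show that, for log-concave representations, the two costs add. We assume that the marginal is known and that some model, whose identity is unknown, has error at most $c\varepsilon$. The other models may be arbitrarily poor. Then $O(d\log(1/\varepsilon)+k)$ labels suffice at constant confidence. For $k>1/\varepsilon$, the term $k$ improves to $\log k/(\varepsilon\log(1/\varepsilon))$. A noise-free construction with Gaussian features matches this bound for all $d,k\ge2$ and all $\varepsilon\le1/512$. At $d=k=1/\varepsilon$, for example, the label complexity is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$, while the best earlier bounds that we know are of order $\varepsilon^{-2}$.

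The reason is a dichotomy. Take an example on which one model is uncertain. If the models as a whole are also uncertain there, its label gives information about the target, and all models share this progress. Otherwise the label gives information about which model is right. The total cost of the second kind of query does not depend on $d$. This argument applies to any classes that satisfy a splitting condition. However, it charges the shared progress to the entropy of the classes, and we prove that this charge cannot be replaced by the single-model label complexity.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the upper bounds and Section 5 gives the lower bounds. Two proofs are deferred to the appendix.

## 2 Related work

The setting, and the idea of projecting one accurate classifier onto every model, come from [1]. Huang et al. [2] study one-shot regression over $k$ representations. Their bound depends on a sum of maximum Lewis weights, which can be as large as $kd$. Balcan, Hanneke and Vaughan [3] learn a union of classes by running a learner for each class and comparing the results.

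For one class of log-concave halfspaces, margin-based learners use a number of labels linear in $d$ and logarithmic in $1/\varepsilon$, up to further logarithmic factors, even under noise of order $\varepsilon$ [4, 5]. Passive learning needs $\Omega(d/\varepsilon)$ labels [4]. Running these learners $k$ times, or learning the union passively, gives $\min\{kd,(d+\log k)/\varepsilon\}$ up to logarithmic factors. General bounds based on the splitting index [6], the teaching dimension [7] or the star number [8] multiply a parameter of the union by its entropy or dimension. That parameter can itself grow linearly in $k$.

The closest result is by Black, Larsen, Mazumdar, Saha and So [9]. They show that a labeling of $n$ points that is monotone in one of $k$ given orders can be found with $\Theta(k+\log n)$ queries. For error $\varepsilon$, with a $c\varepsilon$ fraction of corrupted labels, they use $O(\min\{k+\log(1/\varepsilon),1/\varepsilon\}\log k)$ queries, which is optimal up to the factor $\log k$. The additive phenomenon for thresholds is therefore theirs, and their parallel binary search relies on the orders. We extend the phenomenon to $d$-dimensional models and to general classes. For thresholds with a known marginal, we also close their logarithmic gap.

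Several of our tools are borrowed. Our splitting condition is a variant of Dasgupta's [6], related to the fractional teaching dimension of [10]. Passing to a prior by minimax duality and tracking an information potential is standard for bandits [11, 12], and square-root potentials are used in [12]. Our last construction adapts the cheat sheets of Aaronson, Ben-David and Kothari [13].

## 3 Label Complexity of Multiple Models

### 3.1 Notations and Definitions

Examples $(X,Y)\in\mathcal X\times\{-1,+1\}$ have marginal $P$ on $\mathcal X$. Write $\operatorname{er}(h)=\Pr(h(X)\ne Y)$ and $\Delta(h,h')=P(h\neq h')$, so that
$$|\operatorname{er}(h)-\operatorname{er}(h')|\le\Delta(h,h')\le \operatorname{er}(h)+\operatorname{er}(h').$$
The target models are classes $\mathcal C_1,\dots,\mathcal C_k$ with $k\ge2$. Let $\nu_i=\inf_{h\in\mathcal C_i}\operatorname{er}(h)$ and $\nu=\min_i\nu_i$. The *realizable case* means $Y=h^*(X)$ for some $h^*\in\bigcup_i\mathcal C_i$. An *$r$-cover* of $\mathcal C$ is a subset of $\mathcal C$ that comes within distance $r$ of every member.

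The learner may randomize. It knows the classes and $P$, as does the learner in Theorem 1 of [1], and it has an unlimited i.i.d. unlabeled pool. For one label, it can therefore obtain a fresh example conditioned on $X$ lying in any set of positive mass. Our lower bounds hold in the realizable case, even if arbitrary points may be queried.

**Definition 1 (Label complexity for multiple models).** $\tilde\Lambda(\varepsilon,\gamma)$ is the least budget $T$ for which some learner has the following property. For every distribution with marginal $P$ and $\nu\le\gamma$, it uses at most $T$ labels and, with probability at least $2/3$, outputs $\hat h_i\in\mathcal C_i$ with $\operatorname{er}(\hat h_i)\le\nu_i+\varepsilon$ for all $i$.

**Definition 2 (Testable class).** A class $\mathcal C$ is *$(\rho,r,\tau)$-testable* if, for every classifier $f$ and every finitely supported distribution $\mu$ on $\{h\in\mathcal C:\Delta(h,f)>r\}$,
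$$P\big\{x:\ \mu\{h:h(x)\ne f(x)\}\ge\rho\big\}\ge\tau .$$

Testability concerns one model at a time and is inherited by subclasses.

**Definition 3 (Regular class).** Let $\kappa\in(0,1]$ and $d\ge1$. A class is *$(\kappa,d)$-regular* if, for every $r\in(0,1)$, it is $(\kappa,r,\kappa r)$-testable and has an $r$-cover of size at most $(\kappa r)^{-d}$.

Throughout, we write
$$S(k,\varepsilon)=\min\Big\{k,\ \frac{\ln k}{\varepsilon\ln(1/\varepsilon)}\Big\}.$$

### 3.2 From One Accurate Classifier to All Models

The following lemma is the argument of [1, Theorem 1], with noise and covers allowed.

**Lemma 1.** *Let $G_i$ be a finite $\gamma$-cover of $\mathcal C_i$, let $f$ be any classifier, and let $\hat h_i$ minimize $\Delta(\cdot,f)$ over $G_i$. Then $\operatorname{er}(\hat h_i)\le\nu_i+2\operatorname{er}(f)+\gamma$.*

*Proof.* For every $h\in\mathcal C_i$,
$$\operatorname{er}(\hat h_i)\le\operatorname{er}(f)+\Delta(\hat h_i,f)\le\operatorname{er}(f)+\Delta(h,f)+\gamma\le \operatorname{er}(h)+2\operatorname{er}(f)+\gamma.\qquad\square$$

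It remains to find one accurate $f$ with few labels.

## 4 Additive Upper Bounds

### 4.1 A Query Rule That Shares Progress

**Lemma 2.** *Let $\rho\in(0,1]$, $r>0$ and $0<\tau\le R\le1$. Let $G_1,\dots,G_k$ be finite $(\rho,r,\tau)$-testable classes with at most $e^M$ members in total, all within distance $R$ of some classifier $f_0$. Put $\sigma=10^{-4}\rho\tau$ and $L=\max\{1,\ln(\rho/R)\}$. There is a learner that uses*
$$O\Big(\frac1\rho\Big(M+\min\Big\{k,\frac{\ln k}{\tau L}\Big\}\Big)\Big)$$
*labels and has the following property. If $h\in\bigcup_iG_i$ has $\operatorname{er}(h)\le\sigma$, then its output $f$ satisfies $\Delta(f,h)\le r$ with probability at least $0.9$.*

*Proof.* **Step 1: reduction to a prior.** Split $\mathcal X$ into the finitely many cells on which all members of $\bigcup_iG_i$ are constant, and ignore cells of mass zero. Querying a cell $x$ means obtaining the label $Y_x$ of a fresh example from it. The vector $\xi$ of cell-wise probabilities of the label $+1$ determines the law of the answers and the errors of all these classifiers. A *state* is a triple $(i,h,\xi)$ with $h\in G_i$ and $\operatorname{er}(h)\le\sigma$ under $\xi$.

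For a fixed budget, only finitely many deterministic strategies query cells and output a classifier that is constant on cells. We apply von Neumann's minimax theorem to finite sets of states, and then use compactness of the simplex of mixed strategies. This shows that it suffices to do the following: for each finitely supported prior on states, give a strategy that fails with probability at most $0.1$.

Fix such a prior, and let $I$ and $H$ be the random index and classifier. All probabilities below refer to the current posterior. Let $\pi_i=\Pr(I=i)$, ignoring indices with $\pi_i=0$, and let $f$ be the pointwise majority vote of $H$. Put $\alpha=\rho/40$ and
$$\Phi=\Big(\sum_i\sqrt{\pi_i}\Big)^2\le k .$$
With $\operatorname{Ent}$ denoting entropy in nats, define two potentials:
$$\Psi_1=\frac{24\operatorname{Ent}(H)+4000\,\Phi}{\alpha},\qquad \Psi_2=\frac{24\operatorname{Ent}(H)+7000\operatorname{Ent}(I)/(\tau L)}{\alpha}.$$
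They are at most $(24M+4000k)/\alpha$ and $(24M+7000\ln k/(\tau L))/\alpha$, respectively. Let $\Psi$ be the potential with the smaller bound, and call this bound $\Psi_{\max}$.

> **Algorithm 1 (for a given prior).** Repeat the following.
> 1. Compute the posterior and its majority vote $f$.
> 2. If $\Pr(\Delta(H,f)>r)\le1/20$, or $\lceil20\Psi_{\max}\rceil$ labels have been used, return $f$.
> 3. Query a cell that minimizes the expected next value of $\Psi$.

We show that whenever $\Pr(\Delta(H,f)>r)>1/20$, some query lowers $\Psi$ by at least $1$ in expectation.

**Step 2: contested cells.** Define
$$a_i(x)=\Pr(H(x)\ne f(x)\mid I=i),\qquad n_i(x)=\Pr(Y_x\ne H(x)\mid I=i),$$
$$p_i(x)=\Pr(Y_x\ne f(x)\mid I=i).$$
Write $\bar a,\bar n,\bar p$ for their $\pi$-averages. Then $|p_i-a_i|\le n_i$, $\bar a\le1/2$ and $\int n_i\,dP\le\sigma$.

Let $J=\{i:\Pr(\Delta(H,f)>r\mid I=i)\ge1/40\}$. Since $\Pr(\Delta(H,f)>r)>1/20$, we have $\pi(J)\ge1/40$. For $i\in J$, apply testability to the law of $H$ given $I=i$ and $\Delta(H,f)>r$. This gives $P(a_i\ge\alpha)\ge\tau$. By Markov's inequality, the set
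$$B_i=\{x:\ a_i(x)\ge\alpha,\ n_i(x)\le\alpha/32,\ \bar n(x)\le\alpha/32\}$$
has mass at least $\tau-64\sigma/\alpha\ge\tau/2$.

No query increases $\operatorname{Ent}(H)$ or $\operatorname{Ent}(I)$ in expectation. The same holds for $\Phi$. Indeed, by Bayes' rule, querying $x$ lowers $\Phi$ in expectation by
$$\sum_{i,j}\sqrt{\pi_i\pi_j}\Big(1-\sqrt{p_ip_j}-\sqrt{(1-p_i)(1-p_j)}\Big)\ \ge\ \frac12\sum_{i,j}\sqrt{\pi_i\pi_j}\,\big(\sqrt{p_i}-\sqrt{p_j}\big)^2. \tag{1}$$

**Step 3: information about the target.** Suppose that some cell $x$ has $\bar a(x)\ge\alpha/4$ and $\bar n(x)\le\alpha/32$. Let $Z$ and $Z'$ be the indicators of $H(x)\ne f(x)$ and $Y_x\ne f(x)$. Then $\Pr(Z\ne Z')\le\bar a(x)/8$. Hence $\Pr(Z'=1\mid Z=1)\ge7/8$, while $\Pr(Z'=1)\le9/16$.

The expected decrease of $\operatorname{Ent}(H)$ is the mutual information of $H$ and $Y_x$. By data processing and Pinsker's inequality, it is at least
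$$\Pr(Z=1)\cdot2\,(5/16)^2\ge\alpha/24 .$$
This lowers both potentials by at least $1$.

From now on, suppose that there is no such cell. Then for all $i\in J$ and $x\in B_i$,
$$p_i(x)\ge\tfrac{31}{32}\alpha,\qquad \bar p(x)\le\tfrac9{32}\alpha. \tag{2}$$

**Step 4: information about the model, for $\Psi_1$.** Let $i^*$ maximize $\pi_i$ over $J$, and query any $x\in B_{i^*}$. Put $u_i=\sqrt{\pi_i}$, $z_i=\sqrt{p_i(x)}$, $W=\sum_iu_i\ge1$ and $\bar z=\sum_iu_iz_i/W$. The right side of (1) equals $W\sum_iu_i(z_i-\bar z)^2$.

By (2), $z_{i^*}\ge0.98\sqrt\alpha$. By (2) and Markov's inequality, the set $U=\{j:z_j\le0.75\sqrt\alpha\}$ has $\pi(U)\ge1/2$. There are two cases.

- If $\bar z\le0.86\sqrt\alpha$, the term $i^*$ contributes at least $Wu_{i^*}\alpha/100$. Moreover, $Wu_{i^*}\ge\sum_{j\in J}u_ju_{i^*}\ge\pi(J)\ge1/40$.
- If $\bar z>0.86\sqrt\alpha$, the terms in $U$ contribute at least $\pi(U)\alpha/100$, since $Wu_j\ge\pi_j$.

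In both cases $\Phi$ falls by at least $\alpha/4000$ in expectation, so $\Psi_1$ falls by at least $1$.

**Step 5: information about the model, for $\Psi_2$.** Define
$$b(x)=\sum_{i\in J}\pi_i\,\mathbb I[x\in B_i],\qquad \ell(x)=\max\Big\{1,\ln\frac{\alpha}{2\bar p(x)}\Big\}.$$
Where $\bar p=0$ we have $b=0$, and we set $1/\ell=0$ and $b\ell=0$.

For Bernoulli parameters $p\ge3q>0$,
$$\mathrm{KL}(p\|q)\ge p\ln(p/q)-p+q\ge\tfrac13p\ln(p/q).$$
By (2), querying $x$ therefore lowers $\operatorname{Ent}(I)$ in expectation by
$$\sum_i\pi_i\,\mathrm{KL}\big(p_i(x)\,\|\,\bar p(x)\big)\ge\frac\alpha4\,b(x)\ell(x). \tag{3}$$

The majority vote minimizes the expected distance to $H$. Thus $\int\bar a\,dP\le\mathbb E\,\Delta(H,f_0)\le R$, and $\int\bar p\,dP\le R+\sigma\le2R$. Put $\lambda=\alpha/(4R)$. We claim that
$$\int\frac{dP}{\ell}\le\frac{3}{\max\{1,\ln\lambda\}}\le\frac{21}{L}. \tag{4}$$
The first inequality is trivial if $\ln\lambda\le3$. Otherwise, the set $\{\bar p>2R\sqrt\lambda\}$ has mass at most $\lambda^{-1/2}\le1/\ln\lambda$, and $\ell\ge\frac12\ln\lambda$ outside it. The second inequality holds because $\ln\lambda\ge\ln(\rho/R)-6$.

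Since $\int b\,dP\ge\pi(J)\tau/2\ge\tau/80$, inequality (4) gives a cell with $b(x)\ell(x)\ge\tau L/1680$. By (3), querying this cell lowers $\operatorname{Ent}(I)$ by at least $\alpha\tau L/7000$ in expectation. So $\Psi_2$ falls by at least $1$.

**Step 6: conclusion.** Since $\Psi\ge0$, the rule without a budget makes at most $\Psi_{\max}$ queries in expectation. It therefore needs more than $\lceil20\Psi_{\max}\rceil$ queries with probability at most $1/20$. When the stopping test is met, the output fails with posterior probability at most $1/20$. $\square$

The function $b$ is a weighted count of the models that contest a cell. It plays the role that the joint disagreement count plays in DIAM [1].

### 4.2 Label Complexity Bounds

**Theorem 1.** *Let $0<\tau\le\varepsilon<1$, $\rho\in(0,1]$ and $\gamma=\rho\tau/30000$. Suppose that every $\mathcal C_i$ is $(\rho,\varepsilon/4,\tau)$-testable and has a $\gamma$-cover of size at most $N$. Then*
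$$\tilde\Lambda(\varepsilon,\gamma)=O\Big(\frac1\rho\Big(\ln N+\min\Big\{k,\frac{\ln k}{\tau}\Big\}\Big)\Big).$$

*Proof.* Let $G_i$ be the covers. If $\nu\le\gamma$, some $h\in\bigcup_iG_i$ has $\operatorname{er}(h)\le3\gamma=10^{-4}\rho\tau$. Apply Lemma 2 with $r=\varepsilon/4$, $R=1$ and $M=\ln N+\ln k$. With probability at least $0.9$ it returns $f$ with $\operatorname{er}(f)\le\varepsilon/4+3\gamma$. Lemma 1 then gives excess error at most $\varepsilon/2+7\gamma\le\varepsilon$ for every model. The term $\ln k$ in $M$ is absorbed by the minimum. $\square$

For regular classes, a coarse first stage saves a further logarithmic factor.

**Theorem 2.** *Suppose that every $\mathcal C_i$ is $(\kappa,d)$-regular. Let $\varepsilon\in(0,1/2]$ and $\gamma=\kappa^2\varepsilon/120000$. Then, with a constant depending only on $\kappa$,*
$$\tilde\Lambda(\varepsilon,\gamma)=O\big(d\ln(1/\varepsilon)+S(k,\varepsilon)\big).$$

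*Proof.* Take $\gamma$-covers $G_i$ of size at most $(\kappa\gamma)^{-d}$, so that $M=\ln k+O(d\ln(1/\varepsilon))$. Fix $h\in\bigcup_iG_i$ with $\operatorname{er}(h)\le3\gamma$.

First apply Lemma 2 with $\rho=\kappa$, $r=\sqrt\varepsilon$, $\tau=\kappa\sqrt\varepsilon$ and $R=1$. This costs $O(M+\min\{k,\ln k/\sqrt\varepsilon\})$ labels. With probability at least $0.9$ it gives $f_0$ with $\Delta(f_0,h)\le\sqrt\varepsilon$.

Next, keep only the members of each $G_i$ that lie within $\sqrt\varepsilon$ of $f_0$. Apply Lemma 2 to them with $\rho=\kappa$, $r=\varepsilon/4$, $\tau=\kappa\varepsilon/4$ and $R=\sqrt\varepsilon$. Now $L=\Omega(\ln(1/\varepsilon))$, so this stage costs $O(M+S(k,\varepsilon))$ labels. In both stages $\sigma\ge3\gamma$.

With probability at least $0.8$, the result $f$ has $\Delta(f,h)\le\varepsilon/4$. We finish with Lemma 1 and the original covers, as before. Since $\sqrt\varepsilon\ln(1/\varepsilon)\le1$, both $\ln k$ and $\min\{k,\ln k/\sqrt\varepsilon\}$ are at most $S(k,\varepsilon)$. $\square$

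Confidence $1-\delta$ costs a factor $O(\log(1/\delta))$ in labels and a factor $3$ in $\gamma$. Construct $f$ that many times with $\varepsilon/3$ in place of $\varepsilon$, and keep a copy that is within $\varepsilon/6$ of more than half of the copies.

We now give examples. The *star number* [8] of a class is the largest $s$ for which there are points $x_1,\dots,x_s$ and members $h_0,\dots,h_s$ such that, among these points, $h_j$ differs from $h_0$ exactly at $x_j$. Set $\operatorname{sign}(0)=+1$.

**Proposition 1.**

*(a) For every $P$ and $r\in(0,1)$, a class with finite star number $s$ is $(1/(s+1),r,r)$-testable.*

*(b) For every $P$ and every score $g:\mathcal X\to\mathbb R$, the threshold model $\{\operatorname{sign}(g(\cdot)-t):t\in\mathbb R\}$ is $(1/3,1)$-regular.*

*(c) Let $d\ge2$, and let $\phi(X)$ be isotropic log-concave in $\mathbb R^d$. The linear model $\{\operatorname{sign}(w\cdot\phi(\cdot)):\|w\|=1\}$ is $(\kappa,d)$-regular for an absolute constant $\kappa$.*

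The proof is in Appendix A.1. Theorem 2 now gives the following.

**Corollary 1.** *There is an absolute $c>0$ such that, for $\varepsilon\le1/2$, any $k$ linear models as in (c) satisfy*
$$\tilde\Lambda(\varepsilon,c\varepsilon)=O\big(d\ln(1/\varepsilon)+S(k,\varepsilon)\big).$$
*The same holds with $d=1$ for any $k$ threshold models. No assumption is made on the joint law of the $k$ feature maps or scores.*

Tang and Huang left open a guarantee of strict improvement over passive learning. Corollary 1 gives one for these linear models whenever $\varepsilon\to0$ and $k=o(d/\varepsilon)$, since passive learning needs $\Omega(d/\varepsilon)$ labels even for one of them [4].

## 5 Limits of Further Improvement

### 5.1 A Matching Lower Bound

**Theorem 3.** *Let $k\ge2$ and $0<\varepsilon\le1/512$. For every $d\ge2$ there are $k$ linear models, each with standard Gaussian features in $\mathbb R^d$, that require $\Omega(d\ln(1/\varepsilon)+S(k,\varepsilon))$ labels in the realizable case. The same holds with $d=1$ for some $k$ threshold models.*

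*Proof.* **Construction.** Put $r=8\varepsilon$, $n=\min\{k,\lfloor1/r\rfloor\}$ and $m=\lfloor\ln k/\ln n\rfloor\ge1$. Cut $[0,1]$ into intervals $E_{j,l}$ of length $r/m$, for $j\in[m]$ and $l\in[n]$, and one possibly empty leftover interval. Delete all endpoints, and let $U$ be uniform on what remains.

For $e\in[n]^m$, let $A_e=\bigcup_jE_{j,e_j}$, which has length $r$. Let $g_e$ rearrange the intervals by translations so that those of $A_e$ come first. Then $g_e(U)$ is uniform, and $g_e(U)<r$ exactly when $U\in A_e$. We use one model $\mathcal C_e$ for each of the $n^m\le k$ words $e$, and fill the remaining places with copies.

For thresholds, let $X=U$, use the score $g_e$, and let $f\equiv+1$.

For linear models, let $X=(U,\zeta,V,W)$ have independent coordinates. Here $\zeta$ is a uniform sign, $V>0$ has the law of the norm of a planar standard Gaussian, and $W\sim N(0,I_{d-2})$. With $\omega_e=\pi(g_e(U)-1/2)$, set
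$$\phi_e(X)=(\zeta V\cos\omega_e,\ \zeta V\sin\omega_e,\ W).$$
Each $\phi_e(X)$ is standard Gaussian. Let $f=\zeta$.

In both cases $\mathcal C_e$ contains $f$. It also contains the classifier $h_e$ that differs from $f$ exactly on $\{U\in A_e\}$. In the linear case, these two have weights $(1,0,\dots,0)$ and $(\cos\pi r,\sin\pi r,0,\dots,0)$. Below we choose the target at random, so we may fix the learner's randomness and its unlabeled pool.

**The term $d\ln(1/\varepsilon)$.** This is the usual packing argument [14]. For Gaussian features, $\Delta$ is the angle between the weights divided by $\pi$. Lifting a packing of the unit ball of $\mathbb R^{d-1}$ to a hemisphere gives $N\ge(2\pi\varepsilon)^{-(d-1)}$ members of one model at pairwise distance more than $2\varepsilon$. For thresholds there are $N\ge\lfloor1/(3\varepsilon)\rfloor$ such members.

A learner with $T$ labels has at most $2^T$ possible outputs, and each is within $\varepsilon$ of at most one of these targets. Hence $2^T\ge2N/3$.

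**The term $S(k,\varepsilon)$.** For $k<64$ this term is absorbed by the previous one. So assume $k\ge64$, which gives $n\ge64$. Let the target be $h_e$, with $e$ uniform in $[n]^m$. Each label answers at most one test of the form "is $e_j=l$?".

We first turn the learner's outputs into a guess for $e$. Call a word $e'$ *marked* if $\Delta(\hat h_{e'},h_{e'})\le\varepsilon$. Let $\hat e$ be the first marked word, or an arbitrary word if none is marked.

Suppose that the learner succeeds. Then $e$ is marked, because $\nu_e=0$. Also $\nu_{\hat e}\le\operatorname{er}(f)=r$, so
$$\frac{2r}{m}\,\big|\{j:\hat e_j\ne e_j\}\big|=\Delta(h_{\hat e},h_e)\le\varepsilon+\operatorname{er}(\hat h_{\hat e})\le r+2\varepsilon=\frac{5r}{4}.$$
Thus $\hat e$ agrees with $e$ in at least $3m/8$ coordinates.

Append the $m$ tests "is $e_j=\hat e_j$?" to the learner's $T$ queries. Call a coordinate *found* once one of its tests is positive. At most $2(T+m)/n$ coordinates receive more than $n/2$ tests. Until a coordinate is found, each of its first $\lfloor n/2\rfloor$ tests is positive with conditional probability at most $2/n$. So the expected number of found coordinates is at most $4(T+m)/n$.

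If $T\le mn/32$, this expectation is at most $3m/16$. By Markov's inequality, the learner then succeeds with probability at most $1/2$. Hence $T>mn/32$.

Finally, if $k\le\lfloor1/r\rfloor$ then $mn=k$. Otherwise $n\ge1/(16\varepsilon)$ and $m\ge\ln k/(2\ln(1/\varepsilon))$. In both cases $mn=\Omega(S(k,\varepsilon))$. $\square$

Corollary 1 and Theorem 3 together give the formula in the abstract.

The same instances measure the slack in the earlier bounds. Let $k\le1/(8\varepsilon)$. The ball of radius $2r$ around $h_e$ contains every $h_{e'}$, so its disagreement region has mass at least $kr$. The disagreement coefficient of the union is therefore at least $k/2$, and the bound of [1, Corollary 1] is $\Omega(kd\log(1/\varepsilon))$. So is Eq. (10) of [1], although that bound also covers larger noise. The true value is $\Theta(k+d\log(1/\varepsilon))$.

### 5.2 Single-Model Label Complexity Does Not Suffice

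For log-concave halfspaces, the term $\rho^{-1}\ln N$ in Theorem 1 has the same order as the label complexity of one model. One might hope that the cost is always that of the hardest realizable model plus a function of $k$ and $\rho$. This is false.

**Theorem 4.** *Let $k\ge2$, $D\ge1$ and $t=16k^2$. There are classes $\mathcal C_1,\dots,\mathcal C_k$ on a finite domain, with $P$ uniform and $\varepsilon=1/(2|\mathcal X|)$, such that:*

1. *each $\mathcal C_i$ has $t^{kD}$ members and is $(1/(t+1),\varepsilon/4,\varepsilon)$-testable;*
2. *for each $i$, a target known to lie in $\mathcal C_i$ can be identified with $2tD$ labels;*
3. *learning all $k$ models in the realizable case requires at least $ktD/18$ labels.*

The proof is in Appendix A.2. Here $k$ and $\rho=1/(t+1)$ stay fixed as $D$ grows, so no additive function of them can pay for the factor $k$. Theorem 1 gives $O(ktD\log t)$ on these classes. Its entropy term is thus tight here up to a factor $O(\log(1/\rho))$.

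## 6 Conclusion

We studied AL for multiple target models when the marginal is known and one model has error at most $c\varepsilon$. For thresholds and for log-concave halfspaces, the worst-case cost at constant confidence is the cost of one model plus a term $S(k,\varepsilon)\le k$ that does not depend on the dimension. For general testable classes an additive bound still holds in terms of entropy, but not in terms of single-model label complexity.

Our learner comes from a minimax argument over covers, and it obtains the $k$ models by projecting one classifier. We leave open a polynomial-time learner with the same label bound, and the label complexity under these feature distributions when $\nu\gg\varepsilon$.

## Appendix

## A Deferred Proofs

### A.1 Proof of Proposition 1

Fix $f$, $r$ and $\mu$ as in Definition 2, and write $q(x)=\mu\{h:h(x)\ne f(x)\}$.

**(a)** Suppose that $B=\{q\ge1/(s+1)\}$ has mass less than $r$. Then every $h$ in the support of $\mu$ differs from $f$ somewhere outside $B$. Take a minimal finite set $F\subseteq\mathcal X\setminus B$ on which every such $h$ differs from $f$. A union bound gives $1<|F|/(s+1)$, so $|F|\ge s+2$.

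By minimality, each $x\in F$ has a classifier $h_x$ in the support that differs from $f$ on $F$ only at $x$. Fix $x_0\in F$. With center $h_{x_0}$, the set $F\setminus\{x_0\}$ shows that the star number is at least $s+1$. This is a contradiction.

**(b)** Among any three points, two have the same label under $h_0$. A threshold cannot flip each of these two without the other. So the star number is at most $2$, and (a) gives testability.

Distances add along the order of the thresholds. Hence a maximal set with pairwise distances above $r$ has at most $1+1/r\le3/r$ members. Such a set is an $r$-cover.

**(c)** Put $Z=\phi(X)$ and $h_w=\operatorname{sign}(w\cdot Z)$. We use the following published fact.

**Lemma 3** ([15, Theorem 5.14] and [16]). *There is an absolute $a\in(0,1)$ such that every orthogonal projection of an isotropic log-concave vector onto a subspace of dimension $1$, $2$ or $3$ has a density $\psi$ satisfying*
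$$a\,\mathbb I[\|z\|\le a]\le\psi(z)\le a^{-1}e^{-a\|z\|}.$$

Put $A=2/a^3$ and $\beta=a^4/4$. Integrating the upper bound over a planar double wedge, and over an interval, gives
$$\Delta(h_u,h_v)\le A\,\angle(u,v),\qquad P(|w\cdot Z|\le t)\le At. \tag{5}$$
We also claim that
$$\angle(u,w)\le t\ \text{ and }\ \angle(u,v)\ge t/2\quad\Longrightarrow\quad P\big(h_u\ne h_v,\ |w\cdot Z|\le2t\big)\ge\beta t. \tag{6}$$

To see this, work in a subspace of dimension $\min\{d,3\}$ containing $u$, $v$ and $w$. A plane in it through $u$ and $v$ contains a sector of angle $t/2$, with one side orthogonal to $u$, inside which $h_u\neq h_v$.

Consider the points $z$ of the subspace that have $\|z\|\le a$ and project into this sector. They fill a fraction $t/(4\pi)$ of a ball of volume at least $\pi a^3$, so they have probability at least $\beta t$. Each of them satisfies
$$|w\cdot z|\le|u\cdot z|+\|w-u\|\,\|z\|\le 3t/2 .$$
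This proves (6).

Now view $\mu$ as a distribution on unit vectors. Let $t_0=r/(8A)$. Let $t$ be the least number of the form $2^jt_0$, with $j\ge0$, for which some closed angular ball of radius $t$ has $\mu$-mass at least $1/2$. Call the center of this ball $w$.

*Case $t=t_0$.* Let $\mu'$ be $\mu$ conditioned on the ball. By (5), its classifiers are within $r/8$ of $h_w$, so $\Delta(h_w,f)\ge7r/8$. By Markov's inequality, the set where $\mu'\{h:h(x)\ne h_w(x)\}\ge1/2$ has mass at most $r/4$. On the rest of $\{h_w\ne f\}$ we have $q\ge1/4$. Thus $P(q\ge1/4)\ge5r/8$.

*Case $t\ge2t_0$.* No ball of radius $t/2$ has mass $1/2$ or more. So independent $u,v\sim\mu$ satisfy the premise of (6) with probability at least $1/4$. At any point $x$, the classifiers $h_u$ and $h_v$ disagree with probability at most $2q(x)$. For the band $K=\{|w\cdot Z|\le2t\}$, this gives
$$\int_Kq\,dP\ge\beta t/8 .$$
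By (5), $P(K)\le2At$. The points of $K$ with $q<\beta/(32A)$ therefore contribute at most $\beta t/16$ to this integral. Hence
$$P\big(q\ge\beta/(32A)\big)\ge\beta t/16\ge\beta r/(64A).$$

In both cases the class is $(\kappa,r,\kappa r)$-testable with $\kappa=\beta/(64A)$. Finally, the unit sphere has a Euclidean $r/(2A)$-net of size at most $(6A/r)^d\le(\kappa r)^{-d}$. By (5), this net gives an $r$-cover. $\square$

### A.2 Proof of Theorem 4

**Construction.** Take $k$ complete $t$-ary trees of depth $D$. The domain consists of all their nodes, together with one *sheet* of $tD$ further points for each leaf.

Let $v=(v_1,\dots,v_k)$, where $v_j$ is a leaf of tree $j$. This tuple can be encoded in $kD\lceil\log_2t\rceil\le tD$ bits. The classifier $h_{i,v}$ is defined as follows.

- It is $+1$ on the path from the root to $v_j$, in every tree $j$.
- It displays the encoding of $v$ on the sheet of the leaf $v_i$.
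- It is $-1$ everywhere else.

Let $\mathcal C_i=\{h_{i,v}\}_v$. This class has $t^{kD}$ members.

**Testability.** Fix $f$. It suffices to find at most $t+1$ points on which every member of $\mathcal C_i\setminus\{f\}$ differs from $f$ somewhere. One of these points then has $q\ge1/(t+1)$, and its mass is $2\varepsilon$.

If $f=-1$ on a whole tree, take the root of that tree. Otherwise, let $w_j$ be a deepest node of tree $j$ with $f(w_j)=+1$. If some $w_j$ is not a leaf, take it and its $t$ children, since no member agrees with $f$ on all of them. If all the $w_j$ are leaves, only $h_{i,(w_1,\dots,w_k)}$ agrees with $f$ on these $k$ points. One more point handles this member if it differs from $f$.

**One model.** If the target is in $\mathcal C_i$, walk down tree $i$ with at most $tD$ queries. Then read the sheet of $v_i$ with at most $tD$ more.

**All models.** Let the target be $h_{I,v}$, with $I$ and $v$ uniform and independent. Fix the randomness of a learner with budget $T$. Success requires $\hat h_I=h_{I,v}$.

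In the *null run*, we answer tree queries according to $v$ and answer $-1$ to all sheet queries. This run does not depend on $I$. A query to a node *probes* that node, and a query to a sheet probes its leaf. At the end of the run, for each $i$, we also probe the leaf of tree $i$ specified by $\hat h_i$. There are at most $T+k$ probes.

Call tree $i$ *solved* if $v_i$ is probed in the null run. If tree $I$ is not solved, the real run equals the null run, and the learner fails. So the success probability is at most $\mathbb E[\text{number of solved trees}]/k$.

To bound this expectation, we reveal extra information. In each tree, keep a *frontier* node known to lie on the path, initially the root, and a set of its children known to lie off the path. We call these children *excluded*.

A probe has a known answer unless it lies at or below a non-excluded child of the frontier. In that case, reveal the deepest path node at or above the probed node, and make it the frontier. If it is not the probed node itself, exclude its child in the direction of the probe. Whenever $t/2$ children of a frontier are excluded, reveal the correct child and move the frontier there.

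Given everything revealed, the leaves $v_j$ are independent, and each is uniform among the leaves still possible. Before each probe, fewer than $t/2$ children of the frontier are excluded. So a probe advances the frontier by at least $l\ge1$ levels with conditional probability at most $2t^{-l}$. Its expected advance is therefore at most $4/t$.

Each probe excludes at most one child, so the extra moves total at most $2(T+k)/t$. The expected sum of the frontier depths is thus at most $6(T+k)/t$. A solved tree has frontier depth $D$. Hence
$$\frac23\le\frac{6(T+k)}{ktD},$$
and $T\ge ktD/9-k\ge ktD/18$. $\square$
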